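# The Exact Damping Threshold of Sinkhorn Iterations for Doubly Entropic Wasserstein Barycenters

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wasserstein barycenters with inner regularization $\lambda$ and outer regularization $\tau<\lambda$ can be computed by Sinkhorn iterations damped by the factor $\tau/\lambda$. Linearization suggests that twice this factor is still safe. We show that neither value is the threshold. For $k\ge3$ marginals with smallest weight $w_{\min}$, the scheme with damping factor $\eta\in(0,1]$ converges on every instance if and only if $\eta\le\tau/(\lambda-\min\{\tau,w_{\min}\lambda\})$. Up to and including this value, we find a Lyapunov function that yields a dimension-free $O(1/t)$ guarantee. Above it, we construct point clouds on which the free-support scheme with quadratic cost, started from zero, is periodic. In particular, the undamped scheme always converges exactly when $\tau\ge(1-w_{\min})\lambda$, and it can fail for the debiased barycenter of three measures.

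## 1 Introduction

Entropic Wasserstein barycenters are usually computed by iterative Bregman projections [1]. This method performs one Sinkhorn update per input measure and then merges the results by a geometric mean. Its complexity was analyzed by Kroshnin et al. [10].

Chizat [3] placed these barycenters in a two-parameter family. Given measures $\nu^1,\dots,\nu^k$, positive weights $w_j$ summing to one and a reference measure $\pi_{\rm ref}$, the $(\lambda,\tau)$-barycenter $\mu^*$ minimizes
$$\sum_{j=1}^k w_jT_\lambda(\mu,\nu^j)+\tau\,\mathrm{KL}(\mu,\pi_{\rm ref}),\qquad T_\lambda(\mu,\nu)=\min_{\gamma\in\Pi(\mu,\nu)}\int c\,d\gamma+\lambda\,\mathrm{KL}(\gamma,\mu\otimes\nu).$$
The classical case is $\tau=\lambda$. The choice $\tau=\lambda/2$ removes the first-order bias for smooth densities.

Chizat and Vaškevičius [4] proved an $O(1/t)$ rate for Sinkhorn updates multiplied by $\eta=\min(1,\tau/\lambda)$. They also observed experimentally that the undamped scheme diverges when $\tau<\lambda/2$. Their method has since been used to initialize Newton solvers [12]. Their theorem and their experiments leave a gap of a factor of two, which contains the debiased barycenter. We ask how much damping is actually needed. For $\tau<\lambda$ and $k\ge3$, the answer is given by
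$$\eta_\star=\frac{\tau}{\lambda-\min\{\tau,\;w_{\min}\lambda\}}.\tag{1}$$

The closest work on step sizes concerns overrelaxation of the two-marginal Sinkhorn algorithm. There, Thibault et al. [13] obtain global convergence through an adaptive safeguard, and Lehmann et al. [11] give a sufficient range that depends on the instance. For barycenters, we know of no earlier global guarantee for a fixed factor above $\tau/\lambda$, nor of an earlier proof of non-convergence.

### 1.1 Contributions

Section 2 recalls the scheme. Sections 3 and 4 treat the two sides of the threshold, with the longer proofs deferred to the appendices.

1. Theorem 1 proves convergence for $\eta\le\min(1,\eta_\star)$, for arbitrary marginals, reference measures and continuous costs. The Lyapunov function is the dual objective plus a multiple of the marginal error.
2. Theorem 2 gives a periodic orbit for every $\eta\in(\eta_\star,1]$ and every weight vector with $k\ge3$. The examples use finitely supported marginals, the squared Euclidean cost, the uniform reference measure on a ball and the standard initialization.
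3. Corollary 1 characterizes when no damping is needed. For $k\ge2$ equal weights, the condition is $\tau\ge(1-1/k)\lambda$. Thus $\lambda/2$ is the correct threshold only for two marginals.

## 2 Background and Notation

Let $\mathcal X\subset\mathbb R^d$ be compact and convex, and let $c:\mathcal X^2\to[0,c_\infty]$ be continuous. We write $\|f\|_{\rm osc}=\sup f-\inf f$ and $\|p-q\|_{\rm TV}=\sup_A|p(A)-q(A)|$. An *instance* consists of $\mathcal X$, $c$, $\pi_{\rm ref}$ and the marginals. Unless stated otherwise, $0<\tau<\lambda$.

### 2.1 The Dual Problem

For bounded potentials $\psi=(\psi^1,\dots,\psi^k)$, define
$$\phi^j_\psi(x)=-\lambda\log\int e^{(\psi^j(y)-c(x,y))/\lambda}\nu^j(dy),\qquad \mu_\psi=Z_\psi^{-1}e^{-\sum_jw_j\phi_\psi^j/\tau}\pi_{\rm ref},$$
where $Z_\psi$ normalizes $\mu_\psi$. The Markov kernel
$$P^j_\psi(x,dy)=e^{(\phi^j_\psi(x)+\psi^j(y)-c(x,y))/\lambda}\nu^j(dy)$$
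gives the current marginal $\nu^j_\psi=\mu_\psi P_\psi^j$. Set $\rho^j_\psi=d\nu^j/d\nu^j_\psi$ and
$$E(\psi)=\sum_jw_j\int\psi^jd\nu^j-\tau\log Z_\psi,\qquad D(\psi)=\sum_jw_j\mathrm{KL}(\nu^j,\nu_\psi^j).$$

We use the following facts from [3] and [4, Section 2, Lemma 1, proof of Proposition 1]. The function $E$ is concave. It attains its maximum $E^*$ at some $\psi^*$ with $\|\psi^{*j}\|_{\rm osc}\le c_\infty$ and $\mu_{\psi^*}=\mu^*$. For every bounded $\psi$,
$$\tau\,\mathrm{KL}(\mu^*,\mu_\psi)\le E^*-E(\psi)\le\sum_jw_j\int(\psi^{*j}-\psi^j)\,d(\nu^j-\nu^j_\psi),\tag{2}$$
$$E(\psi+\tau\log\rho_\psi)\ge E(\psi)+\tau D(\psi).\tag{3}$$

### 2.2 The Damped Sinkhorn Scheme

The scheme with damping factor $\eta\in(0,1]$ is
$$\psi_0=0,\qquad\psi^j_{t+1}=\psi^j_t+\eta\lambda\log\rho^j_t\quad(j=1,\dots,k).\tag{4}$$
A subscript $t$ denotes evaluation at $\psi_t$. The function $\psi_t^j+\lambda\log\rho_t^j=-\lambda\log\int e^{(\phi_t^j(x)-c(x,\cdot))/\lambda}\mu_t(dx)$ has oscillation at most $c_\infty$. By induction, so does $\psi_t^j$. Consequently
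$$\|\log\rho_t^j\|_{\rm osc}\le2c_\infty/\lambda.\tag{5}$$
Throughout, we put
$$\theta=\lambda/\tau,\qquad\kappa=\eta\theta,\qquad\sigma=\kappa-1.$$
Then $\eta\le\eta_\star$ is equivalent to
$$\sigma\le\min\{\eta,\kappa w_{\min}\}.\tag{6}$$
In all proofs we rescale the cost so that $\lambda=1$.

Linearization does not detect (6). For finitely supported marginals, the Jacobian of (4) at $\psi^*$ is $I-\eta\mathcal H$. Here $\mathcal H$ is self-adjoint on $\bigoplus_jL^2(w_j\nu^j)$, with quadratic form
$$\sum_jw_j\,\mathbf E\,\mathrm{Var}(h^j(Y_j)\mid X)+\theta\,\mathrm{Var}\Big(\sum_jw_j\mathbf E[h^j(Y_j)\mid X]\Big),$$
where $X\sim\mu^*$ and $Y_j\sim P^j_{\psi^*}(X,\cdot)$. The first sum is positive unless every $h^j$ is constant. By Jensen's inequality and the law of total variance, the eigenvalues of $\mathcal H$ modulo constants lie in $(0,\theta)$. Hence the solution is locally attracting whenever $\eta\le2\tau/\lambda$.

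## 3 Convergence up to the Threshold

**Theorem 1.** *Let $k\ge3$ and $0<\eta\le\min(1,\eta_\star)$. On every instance, the iterates (4) satisfy $E(\psi_t)\to E^*$ and $\mathrm{KL}(\mu^*,\mu_t)\to0$. If also $\eta\ge\tau/\lambda$, then $\widehat\psi_t=\psi_t+\tau\log\rho_t$ satisfies*
$$E^*-E(\widehat\psi_t)\le\frac{481\,c_\infty^2}{\tau\,t}\qquad(t\ge1).$$

The output $\widehat\psi_t$ is obtained by shortening the last step only. We track the value that (3) guarantees for this output:
$$\mathcal L_t=E(\psi_t)+\tau D(\psi_t)\le E(\widehat\psi_t)\le E^*.$$
Let $f_t^j=\log\rho_t^j-\int\log\rho_t^j\,d\nu^j$, and define
$$H_t^j=\frac{Z_{t+1}}{Z_t}\int(\rho_t^j)^{-\sigma}d\nu^j_{t+1},\qquad R_t^j=\log\int e^{-f_{t+1}^j-\sigma f_t^j}\,d\nu^j\ge0.$$
The analysis in [4], like that of generalized iterative scaling [5], bounds $Z_{t+1}/Z_t$ by one using the arithmetic-geometric mean inequality. We apply that inequality to $H_t^j$, in which the factor $(\rho_t^j)^{-\sigma}$ absorbs the excess step length.

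**Proposition 1.** *If $\tau/\lambda\le\eta\le\min(1,\eta_\star)$, then for any $k$ we have $H_t^j\le1$ and*
$$\mathcal L_{t+1}-\mathcal L_t=\tau\sum_jw_j\big(R_t^j-\log H_t^j\big).$$

*Proof.* Write $P_j,\rho_j$ for the objects at time $t$, and let $M_{j,r}=(P_j\rho_j^r)^{1/r}$. The update gives
$$Z_{t+1}\mu_{t+1}=Z_t\prod_iM_{i,\eta}^{\kappa w_i}\,\mu_t,\qquad P^j_{t+1}(x,dy)=\frac{\rho_j(y)^\eta}{M_{j,\eta}(x)^\eta}P_j(x,dy).$$
Therefore
$$H_t^j=\int e^{-B_j}\prod_i\big(M_{i,1}e^{-A_i}\big)^{\alpha_{ji}}d\mu_t,\tag{7}$$
where
$$\alpha_{ji}=\kappa w_i-\sigma\mathbf 1_{i=j},\qquad A_i=\log\frac{M_{i,1}}{M_{i,\eta}},\qquad B_j=\log\frac{M_{j,\eta}^{\eta-\sigma}}{P_j\rho_j^{\eta-\sigma}}.$$
Since $0\le\sigma\le\eta\le1$, Jensen's inequality gives $A_i,B_j\ge0$. Since $\sigma\le\kappa w_j$, the vector $(\alpha_{ji})_i$ is a probability vector. Hence $H_t^j\le\sum_i\alpha_{ji}\int M_{i,1}d\mu_t=1$.

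Next, substitute $d\nu^j_{t+1}=d\nu^j/\rho^j_{t+1}$ in the definition of $H_t^j$, take logarithms and average:
$$\sum_jw_j(\log H_t^j-R_t^j)=\log\frac{Z_{t+1}}{Z_t}-\sigma D_t-D_{t+1}.$$
Combining this with $E_{t+1}-E_t=\tau\kappa D_t-\tau\log(Z_{t+1}/Z_t)$ proves the identity. ∎

The next lemma, proved in Appendix A, bounds the remaining gap by the progress made in one step.

**Lemma 1.** *In the setting of Proposition 1, if $k\ge3$, then*
$$(E^*-\mathcal L_t)^2\le481\,c_\infty^2\sum_jw_j\log(1/H_t^j).$$

*Proof of Theorem 1.* If $\eta<\tau/\lambda$, concavity and (3) give $E_{t+1}\ge E_t+\eta\lambda D_t$. Thus $D_t\to0$, and we conclude by (2) and Pinsker's inequality.

Otherwise, $\mathcal L_t$ is nondecreasing and bounded, so $R_t^j\to0$. The functions $g=f^j_{t+1}+\sigma f^j_t$ are uniformly bounded by (5) and satisfy $\int(e^{-g}-1+g)\,d\nu^j=e^{R_t^j}-1$. They therefore tend to zero in $L^2(\nu^j)$. By (6) and $w_{\min}\le1/3$, we have $\sigma\le1/2<1$, so $f_t^j\to0$ in $L^2(\nu^j)$ as well. Since $\nu_t^j\propto e^{-f_t^j}\nu^j$, the marginals converge in total variation, and (2) proves the first claim.

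For the rate we use the standard recursion of [4, 6]. With $\Delta_t=E^*-\mathcal L_t\ge0$, Proposition 1 and Lemma 1 give $\Delta_t-\Delta_{t+1}\ge\tau\Delta_t^2/(481c_\infty^2)$. Hence $1/\Delta_t$ grows by at least $\tau/(481c_\infty^2)$ at each step. ∎

## 4 Periodic Orbits above the Threshold

Each of the two conditions in (6) was used once in the proof of Proposition 1. We now show that neither can be relaxed.

**Theorem 2.** *Fix $\tau<\lambda$, any weights with $k\ge3$, and $\eta\in(\eta_\star,1]$. There exist a Euclidean ball $\mathcal X$ and finitely supported marginals on it such that, for $c(x,y)=\|x-y\|^2$ and $\pi_{\rm ref}$ uniform on $\mathcal X$, the sequence $(\mu_t)_{t\ge0}$ generated by (4) is periodic and*
$$\|\mu_{t+1}-\mu_t\|_{\rm TV}\ge1/3\qquad\text{for all }t.$$
*If $\eta\le2\tau/\lambda$, then $1/3$ can be replaced by any number below one.*

Beyond the range of local stability, two atoms suffice. The following lemma is proved in Appendix B.

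**Lemma 2.** *If $2\tau/\lambda<\eta\le1$, the conclusion of Theorem 2 holds in dimension one, for every $k\ge1$.*

We may thus assume $\kappa\le2$. Order the weights so that $w_1=w_{\min}$, and take $\nu^3=\dots=\nu^k$. Equal marginals have equal potentials at all times, so we may also assume $k=3$. Put $\theta_j=\theta w_j$.

As in cycle constructions for first-order methods [9], we prescribe the orbit and then solve for the instance. We do so in a low-temperature limit; see [14] for a study of such a limit of the classical Sinkhorn algorithm.

### 4.1 A Finite Model

Let $Y=Y_1\sqcup Y_2\sqcup Y_3$ be a finite set of *cells*, divided into three classes. They will become the atoms of the marginals. Consider a bipartite forest on $Y_2\sqcup Y_3$ without isolated vertices, and call its edges *sites*. Let $W$ be a nonnegative matrix indexed by sites and $Y_1$, with no zero row or column. For $h\in\mathbb R^Y$, the site $x=(y_2,y_3)$ has mass
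$$S_x=\Big(\sum_{y\in Y_1}W_{xy}e^{h_y}\Big)^{\theta_1}e^{\theta_2h_{y_2}+\theta_3h_{y_3}}.$$
It sends this mass to $y_2$ and to $y_3$. It also distributes the same mass over $Y_1$, in proportion to $W_{xy}e^{h_y}$. Let $F_y(W,h)$ be the total mass received by $y$.

For a sequence $f$ on $\mathbb Z_N$ with mean $\bar f$, let $\mathcal If(s)=\sum_{0\le i<s}(f(i)-\bar f)$ be its periodic primitive. For an array $f=(f_y(s))$, we apply $\mathcal I$ to each $f_y$.

**Proposition 2.** *Suppose $\eta>\eta_\star$ and $\kappa\le2$, and let $\varepsilon>0$. There exist a forest, a period $N\ge3$, distinct sites $(x_s)_{s\in\mathbb Z_N}$, a compact set $\mathcal C\subset\mathbb R^{Y\times\mathbb Z_N}$, matrices $W(f)$ continuous in $f\in\mathcal C$, and $\delta>0$, with the following properties.*

1. *For every continuous $\Xi:\mathcal C\to\mathbb R^{Y\times\mathbb Z_N}$ with $\|\Xi\|_\infty\le\delta$, some $f\in\mathcal C$ satisfies*
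$$f_y(s)=-\log F_y\big(W(f),\eta\mathcal If(s)\big)+\Xi(f)_y(s)\qquad\text{for all }y,s.$$
2. *For all $f\in\mathcal C$ and $s\in\mathbb Z_N$, the site $x_s$ holds at least a fraction $1-\varepsilon$ of the total site mass at $(W(f),\eta\mathcal If(s))$.*

The proof is in Appendix C. Its mechanism is as follows. A site whose cells have long received too little mass overshoots and becomes dominant for one step. A small part of this overshoot sustains a weak oscillation in other cells. With three marginals, two oscillations can jointly drive a larger one. After repeated amplification, the oscillations are strong enough to prepare the next overshoot.

### 4.2 Realizing the Model by Point Clouds

Place each cell $y\in Y_j$ at a point $z_y\in\mathbb R^d$, and set
$$h_y=\psi^j(z_y)+\log\nu^j(z_y)-\|z_y\|^2,\qquad U_j(\zeta)=\sum_{y\in Y_j}e^{h_y+2\langle\zeta,z_y\rangle}.$$
For the quadratic cost, $\mu_\psi$ has density proportional to $e^{-\theta\|\zeta\|^2}\prod_iU_i^{\theta_i}$ on $\mathcal X$, and
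$$\nu_\psi^j(z_y)\propto\widetilde F_y(h)=\int_{\mathcal X}\frac{e^{h_y+2\langle\zeta,z_y\rangle}}{U_j(\zeta)}\prod_iU_i(\zeta)^{\theta_i}e^{-\theta\|\zeta\|^2}d\zeta.\tag{8}$$
The next lemma is proved in Appendix D.

**Lemma 3.** *Fix a forest, compact sets of matrices $W$ and vectors $h$, and $\delta>0$. There exist linearly independent points $z_y\in\mathbb R^{|Y|}$ depending continuously on $W$, a constant $C$, and disjoint sets $\Omega_x$, such that for every sufficiently large ball $\mathcal X$ centered at zero, uniformly in $W$ and $h$,*
$$|\log\widetilde F_y(h)-\log F_y(W,h)-C|\le\delta,\qquad\Big|\mu_\psi(\Omega_x)-\frac{S_x}{\sum_{x'}S_{x'}}\Big|\le\delta.$$

*Proof of Theorem 2.* Apply Proposition 2, decreasing $\delta$ so that $\delta\le\varepsilon$, and then Lemma 3. Taking $\Xi=\log F-\log\widetilde F+C$, we obtain $f\in\mathcal C$ and points $z_y$ with
$$f_y(s)=C-\log\widetilde F_y(\eta\mathcal If(s)).$$
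Define the marginals by $\nu^j(z_y)\propto e^{-\bar f_y}$. At $h=\eta\mathcal If(s)$, the update (4) adds $\eta(f_y(s)-\bar f_y)$ to $h_y$, up to a constant on each class. Such constants affect neither $\mu_\psi$ nor $\nu^j_\psi$. The scheme started at $h=\eta\mathcal If(0)$ thus produces an $N$-periodic sequence $\mu_t$ with $\mu_t(\Omega_{x_t})\ge1-2\varepsilon$. Consecutive iterates are at distance at least $1-4\varepsilon$.

It remains to start from $\psi_0=0$. Translate $\nu^2$ by a vector $v$ and $\mathcal X$ by $w_2v$. In the old coordinates, the cost for marginal $j$ becomes
$$\|\zeta-z_y\|^2+2\langle\zeta,v_j\rangle-2\langle z_y,v_j\rangle+\|v_j\|^2,\qquad v_j=(w_2-\mathbf 1_{j=2})v.$$
The terms $2\langle\zeta,v_j\rangle$ leave the kernels unchanged, and they cancel in $\mu_\psi$ because $\sum_jw_jv_j=0$. Starting the translated instance from zero is therefore equivalent to starting the original one from $\psi^j(z_y)=2\langle z_y,v_j\rangle$. By linear independence, some $v$ gives the required values. By compactness of $\mathcal C$, this $v$ is bounded independently of the radius of $\mathcal X$. For a large radius, the translated ball therefore contains all the atoms. ∎

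**Corollary 1.** *Let $\lambda,\tau>0$. Suppose that $k\ge3$, or that $k=2$ with equal weights. The undamped scheme converges on every instance if and only if $\tau\ge(1-w_{\min})\lambda$.*

*Proof.* The case $\tau\ge\lambda$ is [4, Theorem 1]. For $\tau<\lambda$, the condition is equivalent to $\eta_\star\ge1$, so Theorems 1 and 2 settle $k\ge3$.

For $k=2$, Lemma 2 covers $\tau<\lambda/2$. The convergence argument of Theorem 1 needs only (6) and $\sigma<1$, so it covers $\tau>\lambda/2$. At $\tau=\lambda/2$, each potential is replaced, up to a constant, by the Sinkhorn transform of the other for the kernel $\int e^{-(c(x,y)+c(x,y'))/\lambda}\pi_{\rm ref}(dx)$. This kernel is bounded above and away from zero, so the update strictly contracts the oscillation norm by Birkhoff's theorem [2]. ∎

## 5 Conclusion

For three or more marginals, we have determined all damping factors for which the Sinkhorn barycenter scheme always converges. Since $\tau/\lambda<\eta_\star\le\frac{k}{k-1}\,\tau/\lambda$, the factor chosen in [4] is the largest one that works for every number of marginals. For $\eta_\star<\eta\le\min(1,2\tau/\lambda)$, a locally attracting barycenter can coexist with a cycle of nearly mutually singular measures.

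These cycles use a very large dimension and very unequal masses. We have not determined the threshold in fixed dimension, nor the full threshold for $k\le2$.

## A Proof of Lemma 1

Keep the notation of Proposition 1, and recall that $\sigma\le1/2$. Define probability measures $m_i=M_{i,1}\mu_t$ and Markov kernels $Q_i(x,dy)=\rho_i(y)P_i(x,dy)/M_{i,1}(x)$, so that $m_iQ_i=\nu^i$. Put $v_i(x)=\|Q_i(x,\cdot)-P_i(x,\cdot)\|_{\rm TV}$ and
$$T=\sum_{i,j}w_iw_j\|m_i-m_j\|_{\rm TV},\qquad V=(1-\tau)\sum_iw_i\int v_i\,dm_i.$$

**Bounding the gap by $T$ and $V$.** The function $\chi_i=\psi^{*i}-\psi_t^i-\log\rho_i$ has oscillation at most $2c_\infty$. For each $j$, Jensen's inequality gives
$$\tau\log\frac{Z_{\psi^*}}{Z_t}=\tau\log\int\prod_i(M_{i,1}Q_ie^{\chi_i})^{w_i/\tau}d\mu_t\ge\int\Big[\sum_iw_i(\log M_{i,1}+Q_i\chi_i)-\tau\log M_{j,1}\Big]dm_j.$$
By (5), $\log M_{i,1}+Q_i\chi_i$ has oscillation at most $4c_\infty$. Integrating it against $m_i$ instead of $m_j$ costs at most $4c_\infty\|m_i-m_j\|_{\rm TV}$. Average over $j$ and use
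$$E^*-E_t=\sum_iw_i\int Q_i\chi_i\,dm_i+D_t-\tau\log(Z_{\psi^*}/Z_t).$$
This yields
$$E^*-\mathcal L_t\le4c_\infty T+(1-\tau)\Big(D_t-\sum_iw_i\int\log M_{i,1}\,dm_i\Big).$$
The last bracket equals $\sum_iw_i\int\mathrm{KL}(Q_i,P_i)\,dm_i$. Moreover, $\mathrm{KL}(Q_i,P_i)\le(Q_i-P_i)\log\rho_i\le2c_\infty v_i$. Hence
$$E^*-\mathcal L_t\le4c_\infty T+2c_\infty V.\tag{9}$$

**Bounding $T$.** Define $s\ge0$ by $2s^2=-\sum_jw_j\log H_t^j$. Let $n_j$ be the probability measure whose $\mu_t$-density is proportional to the integrand in (7). Then
$$-\log H_t^j=\sum_i\alpha_{ji}\mathrm{KL}(n_j,m_i)+\int\Big(B_j+\sum_i\alpha_{ji}A_i\Big)dn_j.$$
All terms are nonnegative. Pinsker's and Jensen's inequalities give
$$\sum_{i,j}w_j\alpha_{ji}\|n_j-m_i\|_{\rm TV}\le s,\quad\sum_{i,j}w_j\alpha_{ji}\int\sqrt{2A_i}\,dn_j\le2s,\quad\sum_jw_j\int\sqrt{2B_j}\,dn_j\le2s.\tag{10}$$
Direct computation shows that $\sum_jw_j\alpha_{ji}=w_i$ and $\sum_jw_j\alpha_{ji}\alpha_{jl}\ge(1-\sigma^2)w_iw_l$. The triangle inequality through $n_j$ therefore gives $T\le2s/(1-\sigma^2)\le8s/3$. Since $\alpha_{ji}\le\kappa w_i$, we also obtain
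$$\sum_jw_j\|n_j-m_j\|_{\rm TV}\le s+\kappa T\le5s.\tag{11}$$

**Bounding $V$.** The Rényi divergence of order $r\in(0,1)$ between two probability measures is at least $2r$ times their squared total variation distance [7, 8]. Applied to $Q_i$ and $P_i$, this reads $\log(M_{i,1}/M_{i,r})\ge2(1-r)v_i^2$, which also holds trivially at $r=1$.

Take $r=\eta-\sigma$. Since $\eta-\tau=\tau\sigma$, we have $r\le\tau$. If $r\ge1/4$, then
$$A_i+B_i\ge r\log(M_{i,1}/M_{i,r})\ge(1-\tau)v_i^2/2.$$
If $r<1/4$, then $\eta<3/4$ and $A_i\ge v_i^2/2$. In both cases,
$$(1-\tau)v_i\le\min(1,\sqrt{2A_i})+\min(1,\sqrt{2B_i}).$$
Changing measure using (10) and (11) gives $V\le(s+2s)+(5s+2s)=10s$. By (9), $E^*-\mathcal L_t\le31c_\infty s$, and $31^2/2<481$. ∎

## B Proof of Lemma 2

Let $\mathcal X=[-2a,2a]$, and let every marginal put masses in the ratio $e^\omega:1$ at $a$ and $-a$. By (8), the difference $u=h_a-h_{-a}$ starts at $u_0=\omega$ and evolves by $u\mapsto u+\eta(\omega-u-G(u))$, where
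$$G(u)=\log\frac{\int_{\mathcal X}e^{2a\zeta}\cosh^{\theta-1}(u/2+2a\zeta)\,e^{-\theta\zeta^2}d\zeta}{\int_{\mathcal X}e^{-2a\zeta}\cosh^{\theta-1}(u/2+2a\zeta)\,e^{-\theta\zeta^2}d\zeta}.$$
Pairing $\zeta$ with $-\zeta$ shows that $G(u)$ has the sign of $u$. It has a finite positive limit as $u\to\infty$, because $|\theta-2|<\theta$. The condition $u_2=u_0$ is
$$\Lambda(\omega):=(1-\eta)G(\omega)+G(\omega-\eta G(\omega))=0.$$

As $a\to\infty$, the measure $\mu_\psi$ separates into two Gaussians at $\pm a$ with mass ratio $e^{\theta u}$, and $G(u)\to(\theta-1)u$ locally uniformly. Thus $\Lambda(2)\to2(\theta-1)(2-\kappa)<0$. Fix $a$ so large that $\Lambda(2)<0$ and that $\mu_\psi(\zeta>0)\ge5/6$ at $u=2$.

Since $\Lambda$ is positive at infinity, it has a root $\omega>2$. At this root $G(u_1)\le0$, so $u_1\le0$. The density of $\mu_\psi$ has a monotone likelihood ratio in $(u,\zeta)$, so $\mu_\psi(\zeta>0)$ increases with $u$. Hence $\mu_0(\zeta>0)\ge5/6$ and $\mu_1(\zeta>0)\le1/2$. ∎

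## C Proof of Proposition 2

### C.1 Constants and Levels

Put $\kappa_j=\eta\theta_j\in(0,2)$ and $\kappa'=\kappa_2+\kappa_3$. The hypothesis says that $\kappa-1>\min(\eta,\kappa_1)$. We distinguish two cases.

- **Case I:** $\kappa'>1$. Set $\gamma=\kappa'$.
- **Case II:** $\kappa'\le1$. Then $\eta<\kappa-1\le\kappa_1\le\kappa/3$, so $\theta_1>1$ and $\kappa\le3/2$. Set $\gamma=\kappa$.

In both cases $1<\gamma<2$. Fix $0<B<\gamma-1$ and $b>0$ such that $B-5b>0$ in Case I and $B-5b>\eta$ in Case II.

Let $n$ be a large odd integer, $N=3n$ and $\epsilon=1/\log n$. Write $|s|$ for the distance to zero in $\mathbb Z_N$. In estimates on sequences, all constants are independent of $n$.

We will assign a *level sequence* $\ell_y$ to every cell and take
$$\mathcal C=\{\beta\ell+\xi:\|\xi\|_\infty\le1\},\qquad h(s)=\eta\mathcal I(\beta\ell+\xi)(s),$$
where $\beta\to\infty$ after everything else is fixed. A mass has *level* $u$ if it equals $e^{-\beta u}$ up to factors bounded in $\beta$. Our goal is the following property.

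> **(★)** For every cell $y$ and time $s$, exactly one site sends to $y$ a mass of level $\ell_y(s)$. All other nonzero contributions have strictly higher level.

For $y\in Y_j$, put $p_y=\kappa_j\mathcal I\ell_y$. Only differences of $p_y$ matter. A cell can equally be specified by a periodic sequence $p_y$ and a mean level $\bar\ell_y$, through
$$\ell_y(s)=\bar\ell_y+(p_y(s+1)-p_y(s))/\kappa_j.$$

Each site $x=(y_2,y_3)$ will have a *main cell* $y_1\in Y_1$, a reference time $t_x$ and a reference level $u_x$. We define $W_{xy_1}$ by requiring that
$$(W_{xy_1}e^{h_{y_1}})^{\theta_1}e^{\theta_2h_{y_2}+\theta_3h_{y_3}}=e^{-\beta u_x}\quad\text{at time }t_x.$$
Except in Section C.2, this is the only nonzero entry in its row. The site then sends to each of its three cells a mass of level
$$u(s)=u_x-\sum_{j=1}^3\big(p_{y_j}(s)-p_{y_j}(t_x)\big).\tag{12}$$

Given a cell $y$ and a time $t$, choose two *partners* $y',y''$ in the other two classes, and form a site with $t_x=t$ and $u_x=\ell_y(t)$. We say that it *serves* $(y,t)$ if $u(s)>\ell_y(s)$ for $s\ne t$, and $u>\ell_{y'},\ell_{y''}$ at all times. By (12), the following is sufficient.

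> **(S)** The sequence $\ell_y+p_y+p_{y'}+p_{y''}$ has its unique maximum at $t$, and $\ell_{y'},\ell_{y''}<\ell_y$ everywhere.

An *anchor* is a cell of constant level $-4b$. It comes with two further cells of that level and a site joining the three, with $t_x=0$ and $u_x=-4b$. This site supplies the required contribution to all three cells at all times.

### C.2 Engines

Define $r(s)=\epsilon\log_+\!\big(n/\max(|s|,1)\big)$. This sequence takes values in $[0,1]$, is $\epsilon$-Lipschitz and has mean $O(\epsilon)$. Set
$$L(s)=\begin{cases}r(s),&-n\le s<0,\\-B(1-\gamma)^s,&0\le s<n,\\-\epsilon',&n\le s<2n,\end{cases}$$
where $\epsilon'$ makes the mean zero. Stirling's formula gives $\epsilon'\sim\epsilon$. We call $[0,n)$ the *window*.

Let $\Gamma=\mathcal IL$. For $0\le s\le n$ we have $\Gamma(s)=-B(1-(1-\gamma)^s)/\gamma$. The sequence $\Gamma$ decreases on $[n,2n]$ and is at most $-r(-1)=-1$ on $[-n,0)$. Since $n$ is odd and $\gamma-B>1\ge L$, it follows that
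$$-B-\gamma\Gamma\ge L,\quad\text{with equality exactly on the window},\tag{13}$$
$$\Gamma(s)\le-B(2-\gamma)\ \text{ for }s\ne0,\qquad\Gamma\ge-B>-1\ \text{ on the window}.\tag{14}$$

For each $t\in\mathbb Z_N$, create an *engine* site $x_t$ with reference time $t$ and reference level $-B$. Its cells in $Y_2$ and $Y_3$ are new and have level sequence $L(\cdot-t)$. In Case II the same holds for its main cell. We call all these *engine cells*. In Case I, the engines instead share one main cell of constant level $-B$.

Fix $0<c_0<\min\{b,\kappa'B(2-\gamma)\}$. We will later create finitely many *seeds*. These are cells $y\in Y_1$ satisfying
$$\ell_y>-4b,\qquad\|\ell_y\|_{\rm osc}+\|\mathcal I\ell_y\|_{\rm osc}\le c_0.\tag{15}$$
Attach every seed $y$ to every engine $x=x_t$ by setting
$$W_{xy}e^{h_y(t)}=e^{-\beta(B+\ell_y(t))}\,W_{xy_1}e^{h_{y_1}(t)}.$$

We compute the contributions of $x_0$; the other engines are treated identically after a time shift. Measure the terms of $\sum_yW_{xy}e^{h_y(s)}$ relative to the main term at time zero, on the scale $\beta^{-1}\log$. The main term has exponent $0$ in Case I and $\eta\Gamma(s)$ in Case II. A seed has exponent
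$$a_y(s)=-B-\ell_y(0)+\eta\mathcal I\ell_y(s)<-B+5b.$$
Let $m(s)\le0$ be the largest exponent. The site mass has level
$$u(s)=-B-\theta_1m(s)-\kappa'\Gamma(s).$$

In Case I the main term always strictly dominates. In Case II it does so whenever $\Gamma(s)\ge-1$, in particular on the window. At all such times $u=-B-\gamma\Gamma$. At the remaining times in Case II we have $m<-\eta$, so $u>\kappa-B>1\ge L$.

By (13), each engine cell thus receives exactly its required level during the window, and a strictly higher level outside it. In Case I, by (14), the shared cell receives level $-B$ from $x_0$ at time zero and a higher level at other times. Finally, a seed receives level
$$u(s)+m(s)-a_y(s)=\ell_y(0)-\eta\mathcal I\ell_y(s)-(\theta_1-1)m(s)-\kappa'\Gamma(s).$$
In both cases $-(\theta_1-1)m\ge0$. By (14) and (15), this level equals $\ell_y(0)$ at time zero and exceeds $\ell_y(s)$ at all other times.

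Together, the engines therefore supply the seeds and the shared cell at every time. It remains to serve the engine cells outside their windows.

### C.3 Waves and Clocks

**Waves.** Let $R_0=0$, let $R_1>0$ be a small constant, and set $R_g=\frac23(R_{g-1}+R_{g-2})$. For $g\ge1$, $R_g$ is comparable to $((1+\sqrt7)/3)^g$ and so grows geometrically. Put $C_0=2\pi/\min_j\kappa_j$.

A *wave of generation* $g\ge1$ is a cell in the class $j\equiv g\pmod 3$ with
$$p_y(s)=\mathrm{Re}(ze^{2\pi is/N}),\quad|z|\le R_g,\qquad\bar\ell_y=-3b+\frac{2C_0}N\sum_{l=1}^g(R_l+R_{l-1}).$$
Generation zero consists of anchors in $Y_3$. Since $|\ell_y-\bar\ell_y|\le C_0R_g/N$, the levels of each generation lie strictly above those of all earlier ones.

The waves of generation one are our seeds. They satisfy (15) when $R_1$ is small. For $g\ge2$, the sequence $p_y+\ell_y-\bar\ell_y$ is a sinusoid of amplitude at most
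$$(1+C_0/N)R_g<R_{g-1}+R_{g-2}.$$
Given $t$, we can choose waves of generations $g-1$ and $g-2$ that cancel this sinusoid and leave a positive multiple of $\cos(2\pi(s-t)/N)$. By (S), the resulting site serves $(y,t)$.

Stop at the largest $g_*$ with $5C_0\sum_{g\le g_*}R_g<bN$. All wave levels are then below $-2b$. Geometric growth gives $R_{g_*},R_{g_*-1}\ge aN$ for a constant $a>0$.

**Clocks.** For every class $j$ and time $t$, we now construct a *clock*: a cell in $Y_j$ with levels in $(-2b,-b)$ and
$$p(s)\le p(t)-c_1|s-t|\quad\text{for all }s,\tag{16}$$
where $c_1>0$ is a constant. By shifting time, it suffices to do this for one $t$. For constants $\vartheta\in(0,1)$ and $a'\in(0,a]$, define
$$q(s)=-\frac N\pi\Big|\sin\frac{\pi(s-\vartheta)}N\Big|,\qquad p(s)=a'\sum_{l\ge1}\kappa_j(1-\kappa_j)^{l-1}q(s-l),\qquad\bar\ell=-\frac{3b}2.$$
Then $p+\ell=a'q+\bar\ell$. Since $q$ is $1$-Lipschitz and $|1-\kappa_j|<1$, we have $|\ell-\bar\ell|=|p-a'q|=O(a')$. A small $a'$ gives the required levels.

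As $N\to\infty$, the sequence $p/a'$ converges pointwise on $\mathbb Z$. The increment of the limit from $s$ to $s+1$ equals $1$ for $s\le0$, and equals
$$-1+2(1-\kappa_j)^{s-1}(1-\kappa_j+\vartheta\kappa_j)\quad\text{for }s\ge1.$$
Take $\vartheta=1-1/\kappa_j$ if $\kappa_j>1$. Otherwise, take any $\vartheta$ for which no increment vanishes. In both cases the increments are nonincreasing, nonzero and eventually negative, so the limit has a unique maximizer. Together with the uniform bound $p(s)/a'\le-2|s|/\pi+O(1)$, this proves (16) for large $N$.

A clock can itself be served at any time $t'$. Write $\omega=2\pi(s-\vartheta)/N\in(0,2\pi)$ for $1\le s\le N$, and let $\omega'$ correspond to $t'$. Then
$$q(s)+\frac N{2\pi}\sin\Big(\omega-\frac{\omega'}2\Big)=-\frac N\pi\sin\frac\omega2\,\Big(1-\cos\frac{\omega-\omega'}2\Big)+\text{const}$$
has its unique maximum at $t'$. One of the generations $g_*,g_*-1$ lies outside $Y_j$ and can supply $a'$ times the added sinusoid. With an anchor as the other partner, (S) applies.

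### C.4 Serving the Engine Cells

Call a sequence $f$ *tame at* $t$ if $f(s)\le f(t)+O(\epsilon)|s-t|$ for all $s$. Consider the following condition on two cells in different classes.

> **(T)** The sequences $\ell_y$, $\ell_{y'}$ and $p_y+p_{y'}$ are tame at $t$, and $\ell_y(t)>\max\{\ell_{y'}(t),-b\}$.

Under (T), take a clock peaked at $t$ as the second partner. By (12) and (16),
$$u(s)\ge\ell_y(t)+(c_1-O(\epsilon))|s-t|.$$
For large $n$, this site serves $(y,t)$.

Consider an engine cell of $x_0$ in class $j$, and fix a class $i\ne j$. For $0<v\le1$, put $r_v=\min(r,v)$ and define two kinds of cells:

- a *riser of height* $v$ is a cell of $Y_j$ with level $r_v$;
- a *counterweight of height* $v$ is a cell of $Y_i$ with level $v+(\kappa_j/\kappa_i)(v-r_v)$.

For $v\le0$, both terms mean an anchor in the respective class, and $r_v=0$. All these levels are $O(\epsilon)$-Lipschitz. The increments of $p$ are $\kappa_jr_v+O(\epsilon)$ for a riser and $-\kappa_jr_v+O(\epsilon)$ for a counterweight.

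A counterweight of height $v>0$ satisfies (T) at every time when paired with a riser of height $v-\epsilon$.

Now let $y$ be a riser of positive height and $t$ any time, or let $y$ be the engine cell and $t$ a time outside the window. Pair it with a counterweight $y'$ of height $v=\ell_y(t)-\epsilon$. If $v>0$, then $r(t)>v$, so $\ell_{y'}(t)=v$. Otherwise $\ell_{y'}=-4b$. Since $\ell_y(t)\ge-\epsilon'$, the inequality in (T) holds.

For large $n$ we have $L\le r+\epsilon$. Indeed, on the window $r(s)>B$ for $s\le\log n$, while $|L(s)|\le\epsilon$ for larger $s$. Also $L(t)\ge r(t)-\epsilon'$ outside the window. Hence $L$ is tame at $t$.

It remains to check that $p_y+p_{y'}$ is tame at $t$. Its increments are $\kappa_j(\ell_y-r_v)+O(\epsilon)$. It therefore suffices to prove, for $1\le m\le N/2$, that
$$\sum_{s=t}^{t+m-1}(\ell_y-r_v)(s)\le O(\epsilon m),\qquad\sum_{s=t-m}^{t-1}(\ell_y-r_v)(s)\ge-O(\epsilon m).\tag{17}$$

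For both kinds of $y$, we have $\ell_y-r_v\le(r-r(t))_++O(\epsilon)$. If $|s-t|\le m$, then
$$(r(s)-r(t))_+\le\epsilon\log\Big(1+\frac m{\max(|s|,1)}\Big).$$
Each value of $\max(|s|,1)$ occurs at most three times. A sum of $m$ such terms is thus at most $3\epsilon\log\binom{2m}m\le5\epsilon m$. This proves the first inequality in (17).

For a riser, the second inequality follows from $\ell_y\ge r_v$. For the engine cell, represent $t$ in $[n,3n)$. On $[n/2,3n)$ we have $L\ge r-O(\epsilon)\ge r_v-O(\epsilon)$. If the range of summation leaves this interval, then $m\ge n/2$. In that case we use that the sum of $|L|+r$ over a whole period is $O(\epsilon n)$. This proves (17), and hence (T).

### C.5 From Levels to an Exact Solution

Start from the engines. Serve each engine cell at every time outside its window, then serve each partner at every time by the rules above, and continue. Always use *new copies* of the partners. Seeds and anchors need no further service.

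This recursion is finite. Heights drop by at least $\epsilon$ at each step, clocks use only waves and anchors, and waves use only earlier generations. The engines form disjoint edges. Every later site contains two new cells, at least one of which is in $Y_2\cup Y_3$. The sites therefore form a forest.

Property (★) holds by construction, and $W$ is continuous in $\xi$. At time $s$, the site $x_s$ has level $-B$. The other engines have higher levels by (14), and all remaining sites have level at least $-4b>-B$. This proves part 2 for large $\beta$.

For a pair $(y,s)$, let $x=(y_2,y_3)$ be the site singled out by (★), with main cell $y_1$. As $\beta\to\infty$, uniformly over $\|\xi\|_\infty\le1$,
$$-\log F_y(W,h(s))=\beta\ell_y(s)+(\mathcal A\xi)_y(s)+o(1),\tag{18}$$
where
$$(\mathcal A\xi)_y(s)=-\sum_{j=1}^3\kappa_j\big(\mathcal I\xi_{y_j}(s)-\mathcal I\xi_{y_j}(t_x)\big).$$

We claim that $I-\mathcal A$ is invertible. Suppose that $\xi=\mathcal A\xi$. Then $\xi_y(s)=0$ whenever $s=t_x$. This leaves only the cells of anchor sites, and the engine cells during their windows.

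- The three cells of an anchor site carry a common sequence $\xi$. It satisfies $\xi(0)=0$ and $\xi(s+1)-\bar\xi=(1-\kappa)(\xi(s)-\bar\xi)$ on $\mathbb Z_N$. Since $N$ is odd, $(1-\kappa)^N\ne1$, and so $\xi=0$.
- The engine cells of $x_0$ also carry a common sequence. It vanishes outside the window and equals $\bar\xi(1-(1-\gamma)^s)$ on it. Thus $|\bar\xi|\le(2n/N)|\bar\xi|=\frac23|\bar\xi|$, and again $\xi=0$. The same applies to every engine.

This proves the claim. Put $\delta=1/(2\|(I-\mathcal A)^{-1}\|_{\infty\to\infty})$, and take $\beta$ so large that the remainder $\mathcal R(\xi)$ in (18) is bounded by $\delta$. The map
$$\xi\mapsto(I-\mathcal A)^{-1}\big(\mathcal R(\xi)+\Xi(\beta\ell+\xi)\big)$$
is continuous and sends the cube $\|\xi\|_\infty\le1$ into itself. Brouwer's theorem gives a fixed point, which proves part 1. ∎

## D Proof of Lemma 3

Add a small positive number to every entry of $W$. Since the sites form a forest, we can write
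$$\log W_{(y_2,y_3),y}=a_{yy_2}+a_{yy_3}\qquad(y\in Y_1),$$
with coefficients linear in $\log W$. To find them, set the coefficient of one root in each tree to zero and propagate along the edges.

Use this formula to extend $W$ to all pairs $x\in Y_2\times Y_3$. Multiply the mass of the pair $x$ by $\pi_x$, where $\pi_x=1$ on sites and $\pi_x$ is a small positive constant elsewhere. Made in this order, the two modifications change $\log F$ and the mass fractions by arbitrarily little, uniformly on the given compact sets.

For large $M$, choose vectors $z_y$ for $y\in Y_2\cup Y_3$ that have squared norm $M$, are orthogonal within each class, and satisfy
$$2\theta w_2w_3\langle z_{y_2},z_{y_3}\rangle=\log\pi_{(y_2,y_3)}.$$
Their Gram matrix is $MI+O(1)$, so they exist and are linearly independent. For $y\in Y_1$, take the vector in their span with $2w_j\langle z_y,z_{y'}\rangle=a_{yy'}$ for all $y'\in Y_j$ and $j=2,3$, and add $M^{-1/2}$ times a new orthogonal unit vector. All points are now linearly independent and continuous in $W$, and $\|z_y\|=O(M^{-1/2})$ for $y\in Y_1$.

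For $x=(y_2,y_3)$, put $o_x=w_2z_{y_2}+w_3z_{y_3}$. Completing the square gives
$$e^{-\theta\|\zeta\|^2}\prod_{j=2,3}e^{\theta_j(h_{y_j}+2\langle\zeta,z_{y_j}\rangle)}=e^{\theta(w_2^2+w_3^2)M}\,\pi_x\,e^{\theta_2h_{y_2}+\theta_3h_{y_3}}\,e^{-\theta\|\zeta-o_x\|^2}.\tag{19}$$

First take the integral (8) over all of $\mathbb R^d$. Partition the space according to which terms of $U_2$ and $U_3$ are largest. On the part indexed by $x$, the function $e^{-\theta\|\zeta\|^2}U_2^{\theta_2}U_3^{\theta_3}$ is at most a constant times (19).

Substitute $\zeta=o_x+\zeta'$. For fixed $\zeta'$ and $M\to\infty$, the exponents of $y_2$ and $y_3$ exceed those of their competitors by order $M$. Their shares in $U_2$ and $U_3$ thus tend to one. For $y\in Y_1$, the factor $e^{2\langle\zeta,z_y\rangle}$ tends to $W_{xy}$ and is $O(e^{\|\zeta'\|})$.

By dominated convergence, $\widetilde F_y$ divided by $e^{\theta(w_2^2+w_3^2)M}(\pi/\theta)^{d/2}$ converges to the modified $F_y$. In the same way, the $\mu_\psi$-mass of the ball $\Omega_x$ of radius $M^{1/4}$ around $o_x$ converges to the modified mass fraction of $x$. These balls are disjoint for large $M$, and all limits are uniform in $W$ and $h$.

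Finally, fix a large $M$. Restricting the integrals to a sufficiently large ball $\mathcal X$ changes them by an arbitrarily small relative amount, again uniformly. ∎
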